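# Stability of the Implicit Relaxed Method for Unconstrained Convex Minimization: An Exact Relaxation Threshold and the Critical Hölder Exponent 2/5

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng, Ansari, and Wen proved weak convergence of an implicit relaxed extragradient method with regularization. We determine when its limit is a Lipschitz function of the starting point, in the basic case of unconstrained convex minimization with no fixed point mapping. Let the gradient be 1-Lipschitz and the Hessian $\theta$-Hölder, and fix the step $\lambda\in(0,1)$ and the relaxation parameter $\mu=1-\nu\in[0,1)$. The limit is Lipschitz on bounded sets, for all such functionals on all Hilbert spaces, if and only if $\theta>2/5$ or $\lambda^2\mu^2\le\nu(2+\lambda\nu)(2-\lambda+2\lambda\nu)$. If this inequality fails and $\theta<2/5$, the worst amplification of an initial error in $n$ steps is $\exp(\Theta(n^{(2-5\theta)/(2+\theta)}))$, and the limit need not be Hölder continuous. The examples extend to relaxation parameters tending slowly to 1. Consequently, under the hypotheses of the weak convergence theorem, a regularization of total size $\varepsilon$ can move the limit by a negative power of $\log(1/\varepsilon)$.

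## 1. Introduction

In 1976, Korpelevich [1] proposed the extragradient method, in which a trial step locates the point where the gradient for the actual step is evaluated. Ceng, Ansari, and Wen [2] made both steps partly implicit and added regularization, a viscosity term, and the powers of a mapping $S$. With $\nu_n=1-\mu_n$ and $\nabla f_\alpha=\nabla f+\alpha I$, their *implicit relaxed method* is

$$
\begin{aligned}
y_n&=P_C\big(x_n-\lambda_n\mu_n\nabla f_{\alpha_n}(x_n)-\lambda_n\nu_n\nabla f_{\alpha_n}(y_n)\big),\\
t_n&=P_C\big(x_n-\lambda_n\nabla f_{\alpha_n}(y_n)-\lambda_n\nu_n\nabla f_{\alpha_n}(t_n)\big),\\
x_{n+1}&=(1-\sigma_n-\beta_n)t_n+\sigma_nQt_n+\beta_nS^nt_n .
\end{aligned}\tag{1}
$$

Here $C$ is a bounded closed convex subset of a Hilbert space, $f$ is convex with $L$-Lipschitz gradient, $Q$ is a contraction, and $S$ is an asymptotically strict pseudocontraction in the intermediate sense. Theorem 18 of [2] gives weak convergence to a minimizer of $f$ on $C$ that is fixed by $S$. Besides conditions on $S$ and $\beta_n$, it assumes that $\alpha_n>0$ and $\sigma_n\ge0$ are summable, that $\lambda_n$ stays in a compact subinterval of $(0,1/L)$ with $\lambda_n(\alpha_n+L)<1$, and that $\mu_n\to1$.

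Summable regularization does not single out a solution, so the limit depends on $x_1$ and on $\{\alpha_n\}$. For the gradient projection algorithm this dependence is Lipschitz, because every step is nonexpansive [3]. We ask whether the theorem of [2] can be strengthened in the same way. The obstruction already appears when $S=I$ and the projections are inactive, so we study that case. After rescaling, $L=1$.

**Definition 1.** The class $\mathcal F$ consists of the convex functionals on a real Hilbert space $H$ that have a 1-Lipschitz gradient and a nonempty set $\Gamma$ of minimizers. For $0<\theta\le1$, the class $\mathcal F_\theta(M)$ consists of the twice Fréchet differentiable $f\in\mathcal F$ with
$$\|\nabla^2f(x)-\nabla^2f(y)\|\le M\|x-y\|^\theta\qquad(x,y\in H).$$

**Definition 2.** For $f\in\mathcal F$, $\lambda_n\in[\underline\lambda,\overline\lambda]\subset(0,1)$, and $\mu_n\in[0,1]$, the *basic scheme* is

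$$
\begin{aligned}
y_n&=x_n-\lambda_n\mu_n\nabla f(x_n)-\lambda_n\nu_n\nabla f(y_n),\\
x_{n+1}&=x_n-\lambda_n\nabla f(y_n)-\lambda_n\nu_n\nabla f(x_{n+1}).
\end{aligned}\tag{2}
$$

Both equations have unique solutions by the contraction principle. We write $x_{n+1}=T_nx_n$. The weak limit of $\{x_n\}$, which exists by Lemma 4, is denoted by $\Pi x_1$.

Sensitivity to the starting point has been studied for related methods. Attia and Koren [4] proved that Nesterov's accelerated method can amplify an initial error exponentially on a smooth convex function. They prescribe second derivatives along a trajectory, an idea that we also use. Gorbunov, Loizou, and Gidel [5] showed that one extragradient step can increase distances even for a cocoercive operator. Zhang, Yang, Karbasi, and He [6] bounded the sensitivity of the averaged extragradient iterates for convex-concave problems. The part of their bound that vanishes with the initial error grows exponentially with the number of steps. We know of no published result identifying the relaxation or the smoothness that prevents such growth.

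Our purpose is to find both thresholds. For constant parameters $\lambda$ and $\mu=1-\nu$, the first is

$$\lambda^2\mu^2\le\nu(2+\lambda\nu)(2-\lambda+2\lambda\nu).\tag{3}$$

This inequality holds for all $\lambda\in(0,1)$ when $\mu\le3/4$. For each $\lambda$ it fails when $\mu$ is close to 1, which is the regime required in [2].

If (3) holds, then $\Pi$ is Lipschitz for every $f\in\mathcal F$. If (3) fails and $\mu<1$, then a $\theta$-Hölder Hessian guarantees Lipschitz dependence on bounded sets exactly when $\theta>2/5$. A direct estimate based on $\|x_n-y_n\|=O(1/n)$ would require $\theta>1/2$. The smaller exponent comes from convexity, which restricts how fast the Hessian can oscillate along a line where $f$ is nearly affine. Section 3 proves the upper bounds, and Section 4 constructs the matching examples.

## 2. Preliminaries

The letters $K$ and $c$ denote positive constants that may change from line to line. For $f\in\mathcal F$, put
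$$D(z,x)=f(z)-f(x)-\langle\nabla f(x),z-x\rangle .$$
Convexity gives $0\le D(z,x)\le\langle\nabla f(z)-\nabla f(x),z-x\rangle$. We shall also use the identity

$$\|v-\lambda W\|^2=\|v\|^2-2\lambda\langle W,w\rangle+\|v-w-\lambda W\|^2-\|v-w\|^2 .\tag{4}$$

**Lemma 3.** *For $f\in\mathcal F$ and $x,z,h\in H$,*

$$\langle\nabla f(z)-\nabla f(x),z-x\rangle\ge\|\nabla f(z)-\nabla f(x)\|^2,\tag{5}$$
$$D(z+h,x)\le2D(z,x)+\|h\|^2.\tag{6}$$

*Proof.* Inequality (5) is the Baillon–Haddad theorem [8, Corollary 18.17]. The nonnegative function $F=D(\cdot,x)$ satisfies $F(z+h)\le F(z)+\langle\nabla F(z),h\rangle+\frac12\|h\|^2$. Taking $h=-\nabla F(z)$ gives $\|\nabla F(z)\|^2\le2F(z)$, and (6) follows. ∎

For the classical extragradient method, the decrease of the residual was proved in [5] and, with constraints, in [7]. We need a quantitative version for (2).

**Lemma 4.** *Let $\{x_n\}$ be generated by (2), let $u\in\Gamma$, and suppose $\|x_1-u\|\le R$. Put $g_n=\nabla f(x_n)$ and $d_n=\|g_n\|^2-\|g_{n+1}\|^2$. Then, with $K$ depending only on $\underline\lambda$ and $\overline\lambda$:*

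(i) $\|x_{n+1}-u\|\le\|x_n-u\|$;

(ii) $\|g_n-g_{n+1}\|^2+\|\nabla f(y_n)-g_{n+1}\|^2\le Kd_n$;

(iii) $\|g_n\|\le KR/n$;

(iv) *$\{x_n\}$ converges weakly to a point of $\Gamma$.*

*Proof.* Write $x,y,t$ for $x_n,y_n,x_{n+1}$ and omit the index on the parameters. By monotonicity,
$$\|t-u\|\le\|t-u+\lambda\nu\nabla f(t)\|=\|x-u-\lambda\nabla f(y)\|.$$
Also, $\|x-y-\lambda\nabla f(y)\|\le\lambda\|x-y\|$. Hence (4) and convexity yield
$$\|t-u\|^2\le\|x-u\|^2-2\lambda\big(f(y)-f(u)\big)-(1-\lambda^2)\|x-y\|^2 .$$
This proves (i). Since $\lambda\|g_n\|\le2\|x-y\|$ and $f(x)-f(y)\le\langle g_n,x-y\rangle$, it also gives

$$\sum_n\big(f(x_n)-f(u)+\|g_n\|^2\big)\le KR^2.\tag{7}$$

Put $G=g_{n+1}$, $X=g_n-G$, and $Y=\nabla f(y)-G$. Then

$$x-y=\lambda(G+\mu X+\nu Y),\qquad x-t=\lambda\big((1+\nu)G+Y\big).\tag{8}$$

Expanding with (8) and $d_n=2\langle X,G\rangle+\|X\|^2$ verifies that

$$
\begin{aligned}
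d_n={}&\frac2\lambda\Big[\nu\langle X-Y,x-y\rangle+\frac{\mu}{1+\nu}\langle X,x-t\rangle+\langle Y,y-t\rangle\Big]\\
&+\nu^2\|X-Y\|^2+\Big\|\mu X+\Big(\nu+\frac\nu{1+\nu}\Big)Y\Big\|^2-\Big(1+\frac1{(1+\nu)^2}\Big)\|Y\|^2 .
\end{aligned}
$$

By (5), the bracket is at least $\|Y\|^2$. Thus $d_n$ is at least $2(1/\lambda-1)\|Y\|^2$ plus the first two terms of the second line. It follows that $\|Y\|$, $\nu\|X\|$, and $\mu\|X\|$ are at most $K\sqrt{d_n}$. Since $\mu+\nu=1$, this proves (ii).

By (8) and (ii), for some constant $K_1$,
$$f(x)-f(t)\ge\langle G,x-t\rangle\ge\tfrac12\underline\lambda\|G\|^2-K_1d_n .$$
So $\Psi_n=f(x_n)-f(u)+K_1\|g_n\|^2$ satisfies $\Psi_n-\Psi_{n+1}\ge\frac12\underline\lambda\|g_{n+1}\|^2$. By (7), $\Psi_n\le KR^2/n$. As $\|g_n\|$ is nonincreasing, $n\|g_{2n}\|^2\le K\Psi_n$, which proves (iii).

Finally, $f(x_n)\to\min f$, so every weak cluster point lies in $\Gamma$. Together with (i), this gives (iv) by [8, Theorem 5.5]. ∎

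The next lemma is the source of the exponent $2/5$.

**Lemma 5.** *Let $f\in\mathcal F_\theta(M)$ and $x,\xi\in H$, and put $D_*(k)=\max_\pm D(x\pm k\xi,x)$. For every integer $m\ge0$,*

$$\|\nabla^2f(x+\xi)-\nabla^2f(x)\|\le2^{-m}+4(M+2)\sum_{j=0}^m2^{-j}D_*(2^j)^{\theta/(2+\theta)}.\tag{9}$$

*Proof.* Fix a unit vector $w$ and put
$$a(s)=\big\langle(\nabla^2f(x+s\xi)-\nabla^2f(x))w,w\big\rangle .$$
Then $a(0)=0$ and $|a|\le1$. For $\rho>0$, the function
$$s\longmapsto\frac{D(x+s\xi+\rho w,x)+D(x+s\xi-\rho w,x)}{\rho^2}-\langle\nabla^2f(x)w,w\rangle$$
is convex. By Taylor's formula, it differs from $a$ on $[-k,k]$ by at most $2D_*(k)\rho^{-2}+M\rho^\theta$.

Take $\rho=D_*(k)^{1/(2+\theta)}$, or let $\rho\to0$ if $D_*(k)=0$. With $\varepsilon_k=(M+2)D_*(k)^{\theta/(2+\theta)}$, midpoint convexity gives
$$a(\pm k/2)\le\tfrac12a(\pm k)+2\varepsilon_k,\qquad -a(1)\le a(-1)+4\varepsilon_1 .$$
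Iterating the first inequality gives $a(\pm1)\le2^{-m}+4\sum_{j=1}^m2^{-j}\varepsilon_{2^j}$. The second then bounds $|a(1)|$ by the right side of (9). Now take the supremum over $w$. ∎

## 3. Stability Theorems

This section gives two independent sufficient conditions for Lipschitz dependence. The first restricts only the parameters.

**Theorem 6.** *Let $f\in\mathcal F$, and let $\lambda_n\equiv\lambda\in(0,1)$ and $\mu_n\equiv\mu$ satisfy (3). Any two sequences generated by (2) satisfy*
$$\|x_n-x_n'\|\le(1+\lambda\nu)\|x_1-x_1'\|\qquad(n\ge1).$$
*In particular, $\Pi$ is $(1+\lambda\nu)$-Lipschitz.*

*Proof.* Let $v,w,v^+$ be the differences of the two runs at $x_n,y_n,x_{n+1}$. Let $P,W,P^+$ be the corresponding differences of gradients. Then
$$v=w+\lambda\mu P+\lambda\nu W,\qquad v^++\lambda\nu P^+=v-\lambda W .$$
Applying (5) to the pairs $(v^+,P^+)$ and $(w,W)$, we obtain

$$\|v^+\|^2+\lambda\nu(2+\lambda\nu)\|P^+\|^2\le\|v\|^2-\lambda(2-\lambda+2\lambda\nu)\|W\|^2-2\lambda^2\mu\langle P,W\rangle .\tag{10}$$

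Maximizing over $W$ bounds the right side by
$$\|v\|^2+\frac{\lambda^3\mu^2}{2-\lambda+2\lambda\nu}\|P\|^2 .$$
By (3), the quantity $\|v\|^2+\lambda\nu(2+\lambda\nu)\|P\|^2$ is therefore nonincreasing in $n$. Its initial value is at most $(1+\lambda\nu)^2\|x_1-x_1'\|^2$. The bound passes to $\Pi$ by weak lower semicontinuity of the norm. ∎

**Theorem 7.** *Let $f\in\mathcal F_\theta(M)$, $\lambda_n\in[\underline\lambda,\overline\lambda]\subset(0,1)$, and $\mu_n\in[0,1]$. On a ball of radius $R$ centered at a minimizer, the Lipschitz constant of $T_n\cdots T_1$ is at most*

$$\exp\Big(K\sum_{j=1}^nj^{-6\theta/(2+\theta)}\Big),\tag{11}$$

*where $K$ depends only on $\theta,M,R,\underline\lambda,\overline\lambda$. In particular, if $\theta>2/5$, then $\Pi$ is Lipschitz on bounded sets.*

*Proof.* We may assume $\theta\le1/2$. For larger $\theta$, the bounded Hessian is also $\frac12$-Hölder, and the series in (11) already converges at $\theta=1/2$. Put $q=2\theta/(2+\theta)\le2/5$. Fix an orbit starting in the ball, and let
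$$\eta_n=\|\nabla^2f(y_n)-\nabla^2f(x_n)\| .$$
The argument has three steps.

*Step 1. The derivative of $T_n$ satisfies $\|T_n'(x_n)\|^2\le1+K\eta_n^2$.*

The map $T_n$ is $C^1$ by the inverse function theorem. Let $A,B,A^+$ be the Hessians at $x_n,y_n,x_{n+1}$. Omitting indices, $v^+=T_n'(x_n)v$ is determined by
$$w=v-\lambda\mu Av-\lambda\nu Bw,\qquad(I+\lambda\nu A^+)v^+=v-\lambda Bw .$$
Here $v-w-\lambda Bw=\lambda\mu\big((A-B)v+B(v-w)\big)$. Since $A^+,B\ge0$, identity (4) gives
$$\|v^+\|^2\le\|v\|^2+\lambda^2\big(\eta_n\|v\|+\|v-w\|\big)^2-\|v-w\|^2\le\Big(1+\frac{\lambda^2\eta_n^2}{1-\lambda^2}\Big)\|v\|^2 .$$

*Step 2. Let $\xi_n=y_n-x_n$, $k\ge1$, and $l=\lceil k/\underline\lambda\rceil<n$. Then*
$$D_n(k):=\max_\pm D(x_n\pm k\xi_n,x_n)\le Kk^3\sum_{|j-n|\le l}d_j .$$

Denote the last sum by $\Sigma$. By (8) and Lemma 4(ii),
$$x_{j+1}-x_j=-\lambda_j(1+\nu_j)g_j+O(\sqrt{d_j}),\qquad\xi_n=-\lambda_ng_n+O(\sqrt{d_n}).$$
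The Cauchy–Schwarz inequality gives $\|g_j-g_n\|\le K\sqrt{l\Sigma}$ for $|j-n|\le l$. Hence, for $i=n\pm l$,
$$x_i-x_n=\mp r_\pm g_n+O(l^{3/2}\Sigma^{1/2}),\qquad k\le r_\pm\le2l .$$
Moreover,
$$2|\langle g_i-g_n,g_n\rangle|=\big|\|g_i\|^2-\|g_n\|^2-\|g_i-g_n\|^2\big|\le Kl\Sigma .$$
Therefore $D(x_i,x_n)\le\langle g_i-g_n,x_i-x_n\rangle\le Kl^2\Sigma$.

By (6), $D(x_n\mp r_\pm g_n,x_n)\le Kl^3\Sigma$. By convexity, the same bound holds with $r_\pm$ replaced by the smaller number $k\lambda_n$. One more application of (6) proves the claim.

*Step 3. For every integer $N\ge1$, we have $\sum_{N\le n<2N}\eta_n^2\le KN^{1-3q}$.*

Since $\eta_n\le1$, we may assume that $N$ is large. Let $m$ be the largest integer with $\lceil2^m/\underline\lambda\rceil\le N/2$, so that $2^{-m}\le K/N$. For $1\le k\le2^m$, Step 2 and Lemma 4(iii) give
$$\sum_{N\le n<2N}D_n(k)\le Kk^4\sum_{j\ge N/2}d_j\le Kk^4N^{-2}.$$
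By Hölder's inequality, $\sum_{N\le n<2N}D_n(k)^q\le Kk^{4q}N^{1-3q}$. Lemma 5 and Minkowski's inequality now yield
$$\Big(\sum_{N\le n<2N}\eta_n^2\Big)^{1/2}\le KN^{-1/2}+KN^{(1-3q)/2}\sum_{j\ge0}2^{(2q-1)j}.$$
The claim follows because $2q<1$.

Summing Step 3 over dyadic blocks gives $\sum_{j\le n}\eta_j^2\le K\sum_{j\le n}j^{-3q}$. By Step 1 and the chain rule, (11) bounds the derivative of $T_n\cdots T_1$ at every point of the ball. Finally, $3q>1$ exactly when $\theta>2/5$. ∎

Both theorems also control the regularization and viscosity terms.

**Corollary 8.** *Assume the hypotheses of Theorem 6, or those of Theorem 7 with $\theta>2/5$. Fix a contraction $Q$ on $H$. Let $\{x_n\}$ be generated by (2) and $\{x_n'\}$ by (1) with $C=H$ and $S=I$, where $\alpha_n,\sigma_n\ge0$, $\lambda_n(1+\alpha_n)<1$, and $\sum_n(\alpha_n+\sigma_n)\le1$. For $x_1,x_1'$ in a fixed bounded set,*
$$\sup_n\|x_n-x_n'\|\le K\Big(\|x_1-x_1'\|+\sum_n(\alpha_n+\sigma_n)\Big).$$

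*Proof.* Let $y,t$ be the points that (2) produces from $x=x_n'$, and let $y',t'$ be their regularized counterparts. The resolvents of $\nabla f_{\alpha_n}$ are nonexpansive, so
$$\|y'-y\|\le\alpha_n(\|x\|+\|y\|),\qquad\|t'-t\|\le\|y'-y\|+\alpha_n(\|y\|+\|t\|).$$
Consequently,

$$\|x_{n+1}'-T_nx_n'\|\le K(\alpha_n+\sigma_n)(1+\|x_n'\|).\tag{12}$$

Together with Lemma 4(i), this keeps $\{x_n'\}$ in a fixed ball centered at a minimizer. The theorems apply to shifted parameter sequences, so all the maps $T_n\cdots T_{j+1}$ have a common Lipschitz constant on that ball. It remains to insert (12) in
$$x_{n+1}'-T_n\cdots T_1x_1'=\sum_{j=1}^n\big(T_n\cdots T_{j+1}x_{j+1}'-T_n\cdots T_{j+1}T_jx_j'\big).\qquad∎$$

The explicit method, with $\mu_n\equiv1$, needs less smoothness, at least for short steps. This is why Section 4 assumes $\mu_n<1$.

**Proposition 9.** *If $\mu_n\equiv1$, $\lambda_n\equiv\lambda\in(0,1/2)$, and $f\in\mathcal F_\theta(M)$ with $\theta>1/3$, then $\Pi$ is Lipschitz on bounded sets.*

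*Proof.* Use the notation of Step 1 above, and put $P=Av$ and $W=Bw$. The computation (10) gives
$$\|v^+\|^2\le\|v\|^2-\lambda\|W\|^2+\lambda^2\|P\|^2 .$$
We have $Bv^+=(I-\lambda B)W+\lambda BP$. The spectral theorem and convexity of the square therefore give $\|Bv^+\|^2\le\|W\|^2+\lambda\|P\|^2$. Hence
$$\|v^+\|^2+\lambda\|Bv^+\|^2\le\|v\|^2+2\lambda^2\|Av\|^2 .$$
Since $2\lambda^2<\lambda$, one step multiplies $\|v\|^2+2\lambda^2\|Av\|^2$ by at most $1+K\|A^+-B\|^2$.

Here $x_{n+1}-y_n=\lambda(g_n-\nabla f(y_n))$, so $\|A^+-B\|^2\le Kd_n^\theta$. By Lemma 4 and Hölder's inequality, $\sum_{N\le n<2N}d_n^\theta\le KN^{1-3\theta}$. This is summable over dyadic $N$, uniformly for $x_1$ in a bounded set. ∎

## 4. Instability Theorem

We now show that neither (3) nor the exponent $2/5$ can be improved. The examples live in $\mathbb R^3$. One coordinate moves slowly and serves as a clock. At the positions it visits, we give the other two coordinates Hessians that amplify an error.

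**Theorem 10.** *Let $0<\theta\le2/5$ and $q=2\theta/(2+\theta)$. Let $\lambda_n\equiv\lambda\in(0,1)$, let $\mu_n\in[0,1)$ converge to $\mu\in(0,1]$, and suppose that $(\lambda,\mu)$ violates (3). There are $c,K>0$, depending only on $\theta$, $\lambda$, and $\{\mu_n\}$, with the following property. Suppose that*

$$J\ge1,\qquad0<\omega\le1,\qquad N\ge KJ^2/\omega,\qquad\nu_n\ge\omega\ \text{ for all }n\le KNe^J.\tag{13}$$

*Then there are $f\in\mathcal F_\theta(1)$ on $\mathbb R^3$, with $f(0)=\min f=0$, and distinct points $x,x'$ of norm at most $3/2$ such that*

$$
\begin{aligned}
\|\Pi x-\Pi x'\|&\ge\tfrac12\exp\big(c(J\omega^2)^qN^{1-3q}\big)\|x-x'\|,\\
\|\Pi x-\Pi x'\|&\ge c\,\omega\,(Ne^J)^{-3/2}.
\end{aligned}\tag{14}
$$

*Moreover, their orbits satisfy $\|x_n-x_n'\|\ge\|\Pi x-\Pi x'\|$ for all $n\ge KNe^J$.*

*Proof.* Write points of $\mathbb R^3$ as $(s,v)$ with $v\in\mathbb R^2$. For constants $\kappa,\tau\in(0,1)$ to be chosen, put
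$$A(t)=\kappa\begin{pmatrix}(1+\tau)t^2&t\\t&1\end{pmatrix}.$$
The construction has four steps.

*Step 1. One can choose $\kappa,\tau$, real numbers $a,b$, an integer $n_0\ge3$, and $\bar\eta>0$ so that the following holds. Let $n_1>n_0$. For $n_0\le n<n_1$, let $\eta_n\in(0,\bar\eta]$, with consecutive ratios within $\bar\eta$ of 1. Put $\epsilon_n=(-1)^n\eta_n$ for these $n$, and $\epsilon_n=0$ otherwise. Then the solution of*

$$
\begin{aligned}
w_n&=v_n-\lambda\mu_nA(a\epsilon_n)v_n-\lambda\nu_nA(b\epsilon_n)w_n,\\
v_{n+1}&=v_n-\lambda A(b\epsilon_n)w_n-\lambda\nu_nA(a\epsilon_{n+1})v_{n+1},\qquad v_1=(1,0),
\end{aligned}\tag{15}
$$

*converges to a point $(p_\infty,0)$, has first coordinate $p_\infty$ for $n\ge n_1$, and satisfies*
$$p_\infty\ge\tfrac12\exp\Big(c\sum\eta_n^2\Big),\qquad|w_n|\le|v_n|\le4p_\infty .$$

Choose $\kappa$ so close to 1 that $(\ell,\mu)$ still violates (3), where $\ell=\kappa\lambda$. Put
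$$k=\frac{\ell\mu}{2-\ell+2\ell\nu},\qquad z_*=-\frac{\ell(k+\nu)}2,\qquad a=1-z_*,\qquad b=-k-z_*+\ell\mu-\ell\nu k .$$
Define affine functions $z',z'',\Theta$ of a real variable $z$ by

$$
\begin{aligned}
z'&=z-\ell\mu(z+a)-\ell\nu(z'+b),\\
z''&=z-\ell(z'+b)-\ell\nu(z''-a),\\
\Theta&=-\ell\big[b(z'+b)+\nu a(a-z'')+\tau(b^2+\nu a^2)\big].
\end{aligned}
$$

At $z=z_*$, substitution gives $z'+b=-k$ and $z''=-z_*$. The slope of $z''$ is
$$\frac1{1+\ell\nu}\Big(1-\ell\,\frac{1-\ell\mu}{1+\ell\nu}\Big)\in(0,1).\tag{16}$$
Thus $z\mapsto-z''$ is a contraction with fixed point $z_*$. At this point,
$$b(z'+b)+\nu a(a-z'')=-kb+\nu a=\frac12\Big[\nu(2+\ell\nu)-\frac{\ell^2\mu^2}{2-\ell+2\ell\nu}\Big]<0 .$$
Fix $\tau$ so small that $\Theta(z_*)>0$.

For $n_0\le n<n_1$, write $v_n=p_n(1,\epsilon_nz_n)$. When the second coordinate is divided by $\epsilon_n$, the matrix $A(t\epsilon_n)$ becomes
$$\kappa\begin{pmatrix}(1+\tau)t^2\eta_n^2&t\eta_n^2\\t&1\end{pmatrix}.$$
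In these coordinates, (15) is a small perturbation of a nonsingular triangular system. For $n_0\le n\le n_1-2$, we have $\epsilon_{n+1}/\epsilon_n=-1+o(1)$, and solving the system gives

$$z_{n+1}=-z''(z_n)+o(1),\qquad p_{n+1}=p_n\big(1+\eta_n^2(\Theta(z_n)+o(1))\big).\tag{17}$$

Here $o(1)$ tends to zero as $\bar\eta\to0$ and $n_0\to\infty$, uniformly in $n$ and for $z_n$ in a bounded set.

Before time $n_0$, we have $v_n=(1,0)$. It follows that $p_{n_0}=1+O(\bar\eta^2)$ and that $z_{n_0}$ is bounded independently of $\bar\eta$ and $n_0$. Take $\bar\eta$ small and $n_0$ large. By (17), $z_n$ remains bounded, and after a bounded number of steps it stays so close to $z_*$ that
$$p_{n+1}\ge p_n\big(1+\tfrac12\Theta(z_*)\eta_n^2\big).$$
Each of these boundedly many earlier steps, and the last step $n=n_1-1$, changes the first coordinate by a factor $1+O(\bar\eta^2)$.

From time $n_1$ on, all matrices equal $A(0)$. The first coordinate is then constant, and the second is multiplied by factors in $(0,1)$ that tend to (16). For small $\bar\eta$, this gives the stated limit, the lower bound on $p_\infty$, and $|v_n|\le4p_\infty$. Finally, $|w_n|\le|v_n|$ because all the matrices in (15) lie between $0$ and $I$.

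*Step 2. The matrices $A(t)$ can be inserted as Hessians of a convex function.*

Here is the precise statement, with small constants $c_1,c_2,c_3$ chosen below in this order. Let $\phi\in C^2(\mathbb R)$ satisfy $0\le\phi''\le1/4$, and let $\phi''$ have $\theta$-Hölder constant at most $1/3$. For $\rho_0>0$, put $\Phi(v)=\psi(|v|)$, where
$$\psi(0)=\psi'(0)=0,\qquad\psi''(r)=c_1\min\{(r-\rho_0)_+,1\}^\theta,$$
and let
$$f_0(s,v)=\phi(s)+\tfrac12\langle A(0)v,v\rangle+\Phi(v).$$
Take finitely many disjoint intervals $[\bar s-\delta,\bar s+\delta]$ with $\delta\le1$. To each interval attach numbers $m>0$ and $t$ such that, with $\zeta=\delta\sqrt m$,

$$\phi''\ge m\text{ on the interval},\qquad m\le\delta^\theta,\qquad\rho_0\le c_2\zeta,\qquad|t|\le c_3\zeta^q.\tag{18}$$

We claim that there is a function $f$ with $0\le\nabla^2f\le I$, whose Hessian has $\theta$-Hölder constant at most 1, which equals $f_0$ when $s$ is outside the intervals, and which satisfies

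$$f(s,v)=\phi(s)+\tfrac12\langle A(t)v,v\rangle\qquad(|s-\bar s|\le\delta/2,\ |v|\le\rho_0)\tag{19}$$

for each interval.

First consider $\Phi$. With $r=|v|$,
$$\nabla^2\Phi(v)=\frac{\psi'(r)}rI+\Big(\psi''(r)-\frac{\psi'(r)}r\Big)\frac{vv^{\mathsf T}}{r^2}.$$
Both $\psi''(r)$ and $\psi'(r)/r=\int_0^1\psi''(ru)\,du$ vanish at $0$ and have $\theta$-Hölder constant at most $c_1$. The projections onto the lines through $v$ and $v'$ differ in norm by at most $K(|v-v'|/|v|)^\theta$. Hence $\nabla^2\Phi$ has Hölder constant at most $Kc_1$, uniformly in $\rho_0$. Also,
$$0\le\nabla^2\Phi\le c_1I,\qquad\nabla^2\Phi(v)\ge\tfrac18c_1|v|^\theta I\quad(2\rho_0\le|v|\le1).$$
Fix $c_1\le(1-\kappa)/2$ so small that this Hölder constant is at most $1/3$.

Fix a smooth function $\chi:\mathbb R\to[0,1]$ supported in $[-1,1]$ and equal to 1 on $[-1/2,1/2]$. For each interval, put $\rho=\zeta^{2/(2+\theta)}$. By (18),
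$$\zeta\le\rho\le\delta,\qquad\rho^{2+\theta}=m\delta^2,\qquad|t|\le c_3\rho^\theta .$$
With $\chi_0=\chi((s-\bar s)/\delta)$, define
$$E(s,v)=\tfrac12\chi_0^2\,\chi(|v|/\rho)\,\big\langle(A(t)-A(0))v,v\big\rangle .$$
Let $f$ be $f_0$ plus the sum of these functions. Then (19) holds if $c_2\le1/4$. Differentiation gives
$$|E_{ss}|\le\frac{K|t|\rho^2}{\delta^2},\qquad|E_{sv}|\le\frac{K\chi_0|t||v|}\delta,\qquad\|\nabla^2E\|\le K|t|,\qquad\|\nabla^3E\|\le\frac{K|t|}\rho .$$
Thus $\nabla^2E$ has Hölder constant at most $K|t|\rho^{-\theta}\le Kc_3$. The supports are disjoint. For small $c_3$, it follows that $\nabla^2f\le I$ and that $\nabla^2f$ has Hölder constant at most 1.

It remains to check convexity on the support of $E$. There $f_{ss}\ge(1-Kc_3)m\ge m/2$. By the Schur complement criterion, it suffices to prove, for a certain absolute constant $K_2$, that

$$f_{vv}\ge K_2\,\chi_0^2\,t^2\,|v|^2\zeta^{-2}\,I.\tag{20}$$

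The determinant and trace of $A(t)$ show that $A(t)\ge\frac12\kappa\tau t^2I$ for small $t$. So, for $|v|\le\rho/2$,
$$f_{vv}=(1-\chi_0^2)A(0)+\chi_0^2A(t)+\nabla^2\Phi\ge\tfrac12\kappa\tau\chi_0^2t^2I+\nabla^2\Phi .$$
This proves (20) for $|v|\le2c_2\zeta$, once $c_2$ is small.

Now let $2c_2\zeta\le|v|\le\rho$, so that $|v|\ge2\rho_0$. For small $c_3$, we have $f_{vv}\ge\frac1{16}c_1|v|^\theta I$. This follows from the last display when $|v|\le\rho/2$, and from $\|\nabla^2E\|\le Kc_3\rho^\theta$ otherwise. On the other hand,
$$t^2|v|^2\zeta^{-2}\le c_3^2\rho^{\theta-2}|v|^2\le c_3^2|v|^\theta .$$
So (20) holds here too when $c_3$ is small.

*Step 3. There is a one-dimensional orbit with enough room for these insertions.*

Let $\Lambda(r)=1/(1+e^{-r})$, and define $\phi$ by
$$\phi(0)=0,\qquad\phi'(s)=\frac{\Lambda(Js-J)-\Lambda(-J)}N .$$
Then $\phi'\le1/N$, $0<\phi''\le J/(4N)$, and $|\phi'''|\le J^2/N$. By (13), $\phi$ meets the requirements of Step 2. Its only minimizer is $0$. Since $\Lambda'=\Lambda(1-\Lambda)$, we also have
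$$\phi''\ge\tfrac14J\phi'\ \text{ on }(-\infty,1+1/J],\qquad\phi'\ge\frac c{Ne^J}\ \text{ on }[1/4,1].$$

Run (2) for $\phi$ from $s_1=1$. Denote the iterates by $s_n$ and the intermediate points by $\hat s_n$. The linearized equations in the proof of Theorem 7 show that, on the real line, the maps $s_n\mapsto\hat s_n$ and $s_n\mapsto s_{n+1}$ have derivatives in $[0,1]$. They also fix $0$. Hence $\hat s_n,s_{n+1}\in[0,s_n]$, and $s_n\to0$ by Lemma 4.

The numbers $h_n=\phi'(s_n)\le1/N$ are nonincreasing. Both $\hat s_n$ and $s_{n+1}$ lie within $2h_n$ of $s_n$. Therefore
$$
\begin{gathered}
s_n-\hat s_n=\lambda h_n\big(1+O(J/N)\big),\qquad\hat s_n-s_{n+1}=\lambda h_n\big(\nu_n+O(J/N)\big),\\
h_{n+1}=h_n\big(1+O(J/N)\big).
\end{gathered}
$$
Let $n_1$ be the first index with $s_{n_1}<1/2$. If the constant in (13) is large, then

$$n_0<n_1\le KNe^J,\qquad h_{n_1}\ge\frac c{Ne^J},\qquad\sum_{n_0\le n<n_1}h_n\ge\frac18.\tag{21}$$

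For $n\le n_1$, put
$$\delta_n=\frac{\lambda\omega h_n}8,\qquad m_n=\frac{Jh_n}8,\qquad\zeta_n=\delta_n\sqrt{m_n}.$$
By (13), the gaps $s_n-\hat s_n$ and $\hat s_n-s_{n+1}$ are at least $4\delta_n$. So the intervals of radius $\delta_n$ centered at $s_n$ and at $\hat s_n$, for $n\le n_1$, are pairwise disjoint. On them $\phi'\ge h_n/2$, and hence $\phi''\ge m_n$. Finally, (13) gives $m_n^2\le\delta_n\le1$, so $m_n\le\delta_n^\theta$.

*Step 4. The estimates (14) hold.*

Put $\rho_0=c_2\zeta_{n_1}$, and put $\eta_n=c_4\zeta_n^q$ for $n_0\le n<n_1$. Here $c_4\le\bar\eta$ is chosen so that $c_4\max\{|a|,|b|\}\le c_3$. The consecutive ratios of $\eta_n$ are $1+O(J/N)$, so Step 1 applies.

For $n_0\le n<n_1$, use Step 2 to insert $A(a\epsilon_n)$ at $s_n$ and $A(b\epsilon_n)$ at $\hat s_n$. The resulting function agrees with $f_0$ near the origin. Hence $f\in\mathcal F_\theta(1)$ and $f(0)=\min f=0$. For every $n\ge1$ and $|v|\le\rho_0$,

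$$
\begin{aligned}
\nabla f(s,v)&=\big(\phi'(s),A(a\epsilon_n)v\big)&&\text{if }|s-s_n|\le\delta_{n_1}/2,\\
\nabla f(s,v)&=\big(\phi'(s),A(b\epsilon_n)v\big)&&\text{if }|s-\hat s_n|\le\delta_{n_1}/2 .
\end{aligned}\tag{22}
$$

For $n_0\le n<n_1$, this is (19). For the other indices, $s$ lies outside all the modified intervals and $\nabla\Phi(v)=0$.

Let $\pi=\rho_0/(4p_\infty)$, $x=(1,0,0)$, and $x'=(1,\pi,0)$. By Step 1, $|\pi v_n|\le\rho_0$ and $|\pi w_n|\le\rho_0$. By (15), (22), and uniqueness in (2), the two orbits are exactly
$$x_n=(s_n,0),\qquad x_n'=(s_n,\pi v_n),$$
with intermediate points $(\hat s_n,0)$ and $(\hat s_n,\pi w_n)$. Their limits are at distance
$$p_\infty\|x-x'\|=\rho_0/4\ge c\,\omega(Ne^J)^{-3/2},$$
and the orbits are at least this far apart from time $n_1$ on.

Finally, $3q\le1$ and $h_n\le1/N$, so (21) gives
$$\sum\eta_n^2\ge c(J\omega^2)^q\sum_{n_0\le n<n_1}h_n^{3q}\ge c(J\omega^2)^qN^{1-3q}.$$
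The lower bound on $p_\infty$ in Step 1 now yields (14). ∎

Combining the upper and lower bounds gives the classification.

**Corollary 11.** *Let $\lambda_n\equiv\lambda\in(0,1)$, $\mu_n\equiv\mu\in[0,1)$, and $0<\theta\le1$.*

(a) *The map $\Pi$ is Lipschitz on bounded sets for every Hilbert space, every $M$, and every $f\in\mathcal F_\theta(M)$ if and only if $\theta>2/5$ or (3) holds. It has this property for all $f\in\mathcal F$ if and only if (3) holds.*

(b) *Suppose that (3) fails and $\theta<2/5$. Let $\mathcal L_n$ be the supremum, over $f\in\mathcal F_\theta(1)$, of the Lipschitz constant of $T_n\cdots T_1$ on a ball of radius 2 centered at a minimizer. For all large $n$,*
$$c\,n^{(2-5\theta)/(2+\theta)}\le\log\mathcal L_n\le K\,n^{(2-5\theta)/(2+\theta)},$$
*and the lower bound holds already in $\mathbb R^3$.*

*Proof.* For (b), use Theorem 7, and Theorem 10 with $J=1$, $\omega=\nu$, and $N$ a small fixed multiple of $n$.

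Sufficiency in (a) follows from Theorems 6 and 7. Suppose that (3) fails and $\theta\le2/5$. Apply Theorem 10 with $\omega=\nu$, $J=1,2,\dots$, and $N=KJ^2/\nu$. We obtain functions $f_J$ whose limit maps have Lipschitz constants tending to infinity on the ball of radius 2.

On the Hilbert direct sum of countably many copies of $\mathbb R^3$, put $f(z)=\sum_Jf_J(z_J)$. The sum converges because $0\le f_J(z_J)\le\frac12|z_J|^2$. The uniform Hölder bound shows that $f$ is twice Fréchet differentiable with block diagonal Hessian, and that $f\in\mathcal F_\theta(1)$. An orbit starting in one block remains in that block. Hence $\Pi$ is not Lipschitz on the ball of radius 2. ∎

The last result includes sequences $\mu_n\to1$, such as $\mu_n=1-1/\log(n+2)$.

**Corollary 12.** *Let $0<\theta<2/5$ and $\lambda_n\equiv\lambda\in(0,1)$. Let $\mu_n\in(0,1)$ converge to $\mu$, where $(\lambda,\mu)$ violates (3); this is automatic if $\mu=1$. Assume that $n^r\nu_n\to\infty$ for every $r>0$.*

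(a) *There is $f\in\mathcal F_\theta(1)$ on $\ell^2$ for which $\Pi$ satisfies no Hölder condition on the ball of radius 2.*

(b) *There are a closed ball $C\subset\mathbb R^3$ and a point $x_1\in C$ with the following property. For arbitrarily small $\varepsilon>0$, one can find $f\in\mathcal F_\theta(1)$ and $\alpha_n>0$ with $\sum_n\alpha_n=\varepsilon$ such that the limit of (1), with $S=I$ and $\sigma_n=0$, differs from its unregularized limit by at least*
$$\big(\log(1/\varepsilon)\big)^{-4(2+\theta)/(2-5\theta)} .$$

*When $\mu=1$ and $\beta_n=1/2$, the examples in (b) satisfy all hypotheses of [2, Theorem 18].*

*Proof.* Put $\gamma=1-3q>0$. Apply Theorem 10 with $J=1$, $N\to\infty$, and
$$\omega=\min\{\nu_n:n\le KNe\}=N^{-o(1)}.$$
For large $N$, (14) gives
$$\|\Pi x-\Pi x'\|\ge2N^{-2},\qquad\pi=\|x-x'\|=o\big(\exp(-N^{\gamma/2})\big).$$
A direct sum as in Corollary 11 proves (a).

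For (b), translate the origin to $o=(0,1,0)$. In the coordinates of the construction, the regularization term then becomes $\alpha_n(\,\cdot-o)$. Start at $(1,0,0)$, and at first take $\alpha_1=\alpha$ and $\alpha_n=0$ for $n\ge2$.

Since $n_0\ge3$, formula (22) makes the first step separable. It changes $\hat s_1$ and $s_2$ by $O(\alpha)$ and leaves the third coordinate zero. The second coordinates of $y_1$ and $x_2$ are $\lambda\alpha+O(\alpha^2)$ and $\lambda(1+\nu_1)\alpha+O(\alpha^2)$, respectively. Choose $\alpha=O(\pi)$ so that the latter equals $\pi$. The former is then at most $2\pi\le\rho_0$.

The one-dimensional maps of Step 3 are nonexpansive, so all later changes in the first coordinate are also $O(\pi)$. Since $\pi\le\rho_0\le\delta_{n_1}N^{-1/2}$, formula (22) applies throughout. The regularized limit is therefore $\Pi x'$, while the unregularized limit is $\Pi x$.

Now make $\alpha_2,\alpha_3,\dots$ positive, with a very small sum. The orbit changes arbitrarily little, uniformly in $n$. On any finite range of indices, this follows from continuity. Once the orbit is near $\Pi x'$, it follows from Lemma 4(i) with $u=\Pi x'$ and from (12). These two estimates also show that the distance to each minimizer converges.

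The perturbed orbit itself converges. Indeed, (12) and the inequality preceding (7) show that $f$ tends to its minimum along it, so it has a cluster point in $\Gamma$. We may therefore keep $\varepsilon\le\exp(-N^{\gamma/2})$ and a displacement of at least
$$N^{-2}\ge(\log(1/\varepsilon))^{-4/\gamma}.$$

All the points involved lie in the ball $C$ of radius 2 about the original origin. The projections in (1) are therefore inactive. ∎

**Remark 13.** Let $\lambda<1/2$ and $1/3<\theta\le2/5$. Lipschitz dependence on bounded sets is guaranteed at $\mu=1$ by Proposition 9. It is lost for $\mu$ slightly below 1, and it is guaranteed again as soon as (3) holds. In this range, a small implicit term causes the instability and a larger one removes it.

**Remark 14.** The positive results do not cover active constraints or a mapping $S\ne I$. We have not determined the critical exponent for $\mu_n\equiv1$. At $\theta=2/5$, we have shown that Lipschitz dependence can fail, but we have not found the exact growth rate of the Lipschitz constants.
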